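# Definable Controller Extraction from Hybrid Game Control Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control envelopes for hybrid games can be represented by inductive subvalue maps, and the optimal one is always definable in differential game logic (dGL). Such a map keeps winning possible but need not say how to win. This paper asks whether it contains a deterministic winning controller that is also definable in dGL. If ZFC is consistent, the answer is independent of ZFC. This holds already for one fixed game with a single loop, no tests and no differential equations, whose optimal envelope maps every subgame to *true*. Over all games, controller extraction is equivalent to uniformization for dGL. If dGL-definable integer games are determined, which follows from large cardinals, every envelope is shown to contain a definable, memoryless, universally measurable controller. For semialgebraic envelopes, ZFC yields a definable controller as soon as one of three constructs is absent: controller loops, real-valued controller choices, or real-valued environment choices.

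## 1 Introduction

Control design with envelopes has two steps. First one identifies the actions that are compatible with the objective, and then one chooses among them. Kabra, Laurent, Mitsch and Platzer [9] carry out the first step for all hybrid games of dGL [17], in which Angel plays the controller and Demon plays the environment. Their envelopes, called *inductive subvalue maps*, attach a formula to each subgame. As long as Angel respects these formulas, she can still win while respecting them. The optimal envelope can always be written in dGL, and their algorithm synthesizes quantifier-free ones.

This paper concerns the second step. Angel loses by repeating one of her loops forever, although the envelope may permit every single repetition. An arbitrary choice of permitted actions therefore need not win. The axiom of choice provides a winning choice, but no description of it. *Does every envelope contain a winning controller that can be written in the same logic?*

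Earlier work gives definable *nondeterministic* winning strategies for parity games [3]. The remaining difficulty is to pick one real-valued action among many. One might expect this to be easy for quantifier-free envelopes, since semialgebraic relations have semialgebraic choice functions. It turns out that envelopes consisting of the formula $\top$ are already as hard as the general case. The contributions are to:

1. Construct a one-loop game with such an envelope that has no Borel winning strategy and, in a model of ZFC, no winning strategy definable from reals and ordinals (Section 5).
2. Prove that definable controllers exist in all envelopes exactly when dGL has definable choice functions (Section 5).
3. Extract definable, universally measurable controllers from all envelopes under a determinacy hypothesis (Section 6).
4. Identify which combinations of Angel loops and real-valued choices admit definable extraction from semialgebraic envelopes in ZFC alone (Section 6).

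## 2 Differential Game Logic and Envelopes

Hybrid games are generated by

$$
\begin{aligned}
\alpha ::={}& x:=e \mid \alpha;\beta \mid {?Q} \mid \{x'=f(x)\,\&\,Q\} \mid \alpha^* \mid \alpha\cup\beta \mid x:=* \\
&\mid {!Q} \mid \{x'=f(x)\,\&\,Q\}^d \mid \alpha^\times \mid \alpha\cap\beta \mid x:=\otimes .
\end{aligned}
$$

The second line lists Demon's versions of Angel's test, ODE, loop, branch and free assignment. Free assignments and ODEs are the *real choices* of their player. Terms are polynomials with rational coefficients. Each $Q$ belongs to $\mathcal P_{\mathbb R}$, the quantifier-free formulas of real arithmetic. The formula $\langle\alpha\rangle\phi$ says that Angel can win $\alpha$ with goal $\phi$.

### 2.1 Envelopes

Subgames are nodes of the syntax tree. The successor $b^+$ of a subgame $b$ is what is played after it. For the whole game, $\alpha^+=\mathsf{end}$. If $b=g;d$, then $g^+=d$ and $d^+=b^+$. Both branches of a choice $b$ have successor $b^+$, and the body of a loop $b$ has successor $b$.

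Let $S$ map the subgames and $\mathsf{end}$ to dGL formulas. The *existential projection* $b{\downarrow}S$ follows each of Angel's decisions in $b$ by the test $?S(c)$, where $c$ is the subgame she is about to enter. The next definition unfolds the recursive one in [9].

**Definition 1 (Envelope).** $S$ is an *inductive subvalue map*, or *envelope*, if for every subgame $b$ the formula $S(b)$ implies:

- $\langle b\rangle S(b^+)$ if $b$ is atomic;
- $S(g)$ if $b=g;d$;
- $S(g)\lor S(d)$ if $b=g\cup d$, and $S(g)\land S(d)$ if $b=g\cap d$;
- $S(g)\land S(b^+)$ if $b=g^\times$;
- $\langle b{\downarrow}S\rangle S(b^+)$ if $b=g^*$.

A map $S$ is *semialgebraic* if all its values are in $\mathcal P_{\mathbb R}$. It is *constant* if, in addition, every subgame is mapped to $\top$, so that only the goal $S(\mathsf{end})$ is nontrivial. A constant envelope is optimal for its goal.

### 2.2 Controllers

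The *arena* of $\alpha$ and $S$ has a set $\mathrm{Pos}$ of positions $(b,\sigma)$. The label $b$ is a subgame, $\mathsf{end}$, or $\mathsf{won}$. The state $\sigma\in\mathbb R^\ell$ gives the values of the variables of $\alpha$ and $S$. Demon owns the positions at $\cap$, at $^\times$ and at his real choices. Angel owns the rest. The moves are as follows.

- An assignment or ODE $b$ moves to $(b^+,\tau)$ for each possible outcome $\tau$. All other moves keep the state.
- A true test $b$ moves to $b^+$. A false $?Q$ has no move, and a false $!Q$ moves to $\mathsf{won}$.
- $g;d$ moves to $g$, a choice moves to either branch, and a loop $b$ moves to its body or to $b^+$.
- $\mathsf{end}$ moves to $\mathsf{won}$ if $S(\mathsf{end})$ holds, and $\mathsf{won}$ moves to itself.

At $\cup$, at $^*$ and at Angel's real choices, only the moves to positions $(c,\tau)$ with $\tau\models S(c)$ are kept. This follows the existential projection. (The policy interpretation in [9] also constrains intermediate states of Angel's ODEs. The counterexamples below have no ODEs.)

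A player without a move loses. An infinite play that avoids $\mathsf{won}$ is lost by the owner of the outermost loop visited infinitely often. To express this as a parity condition, give a loop of nesting depth $j$ priority $2j$ if it is Demon's and $2j+1$ if it is Angel's. Give all other labels one larger even priority $q$. Angel wins if the least recurring priority is even. Let $W$ be the set of positions from which she can win.

The arena is the usual evaluation game of the fixpoint semantics [6, 17], so $(\alpha,\sigma)\in W$ iff $\sigma\models\langle\alpha{\downarrow}S\rangle S(\mathsf{end})$. For an envelope, $S(\alpha)$ implies this formula [9, lemma "Inductive subvalue maps have some strategy"].

**Definition 2 (Controller).** A *controller contained in $S$* is a partial function choosing one move at Angel's positions, such that she wins every play that follows it from any $(\alpha,\sigma)$ with $\sigma\models S(\alpha)$. A *winning strategy* is the same, except that it may depend on the whole history.

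### 2.3 Definability

A relation on $\mathbb R$ is *definable* if a dGL formula defines it, and a function is definable if its graph is. Labels and elements of $\mathcal N=\mathbb N^{\mathbb N}$ are coded by reals. Two known results are used throughout.

- The definable relations are those of least fixpoint logic over $(\mathbb R,0,1,+,\cdot,<)$. Each is defined by some $\langle\beta\rangle\top$ with $\beta$ an ODE-free game [1].
- Least and inflationary fixpoint logic are equally expressive on all structures [11]. Hence iterating $X\mapsto X\cup\Phi(X)$ to its limit preserves definability, even when the defining formula of $\Phi$ is not positive in $X$.

A relation $R\subseteq\mathbb R^2$ is *total* if $\forall x\exists y\,R(x,y)$. A *choice function* for it is a function $\chi$ with $\forall x\,R(x,\chi(x))$.

## 3 Overview

Consider the game

$$
\big((x:=\otimes;\ y:=*)\ \cup\ (x:=x-1;\ y:=y/2)\big)^*
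\qquad\text{with goal}\qquad x\le 0\land y\ge 1 .
$$

Angel wins from every state. She takes the left branch, answers Demon's $x$ with $y=2^k$ for a natural number $k\ge x$, and takes the right branch $k$ times. The constant map is therefore an envelope. It permits every value of $y$, because Angel can recover from a bad value by starting again.

This envelope contains no semialgebraic controller. The region $y<2^x$ misses the goal and is preserved by the right branch. Semialgebraic functions grow polynomially, so in the left branch Demon can always find an $x$ whose answer lies in this region.

**Constant envelopes (Section 5).** The option to restart hides Angel's task from the envelope, but a controller must still solve it. Replacing the countdown by other verification games makes the task an arbitrary definable choice problem.

**Controller extraction (Sections 4 and 6).** Ordinal progress measures single out moves that lead toward a win. To select one, we refine the measure into a sequence of well-ordered preferences. The best moves for successive preferences converge, and their limit still makes progress. Determinacy is needed only to compare positions at which Demon makes a real choice.

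Appendix A contains all proofs.

## 4 Progress Measures

Consider tuples $\xi=(\xi_1,\xi_3,\dots,\xi_{q-1})$ of ordinals, ordered lexicographically. Let $\xi|p$ keep the entries with index at most $p$. Write $\eta\lhd_p\xi$ for $\eta|p\le\xi|p$ when $p$ is even, and for $\eta|p<\xi|p$ when $p$ is odd.

**Definition 3 (Progressive set).** A set $P$ of pairs of a position and a tuple is *progressive* if the following holds for all $(v,\xi)\in P$, where $p$ is the priority of $v$. Some move $v\to w$ if Angel owns $v$, and every move $v\to w$ if Demon owns $v$, admits an $\eta\lhd_p\xi$ with $(w,\eta)\in P$.

The next lemma is a variant of the signature constructions in [3, 6]. It records the minimality property needed for taking limits.

**Lemma 4 (Definable least measure).** For every arena there are a set $\Xi$ of tuples and a map $s:W\to\Xi$ such that:

1. The graph of $s$ is progressive.
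2. If $P\subseteq\mathrm{Pos}\times\Xi$ is progressive and $(v,\xi)\in P$, then $v\in W$ and $s(v)\le\xi$.
3. $W$ and the relations $s(w)\lhd_p s(v)$ are definable.

A *progress move* is a move $v\to w$ within $W$ with $s(w)\lhd_p s(v)$, where $p$ is the priority of $v$. Angel has one at each of her positions in $W$, and all of Demon's moves from $W$ are progress moves. For an envelope, any selection of progress moves is a controller.

## 5 Constant Envelopes

A relation is *inductive* if it is a section, at rational constants, of the least fixpoint of a positive first-order formula over $(\mathbb R,0,1,+,\cdot,<)$.

**Lemma 5 (Restart game).** For every total inductive $R\subsetneq\mathbb R^2$, there is a game $\alpha_R$ with a constant envelope such that:

1. $\alpha_R$ has one loop, which is Angel's, and has no tests or ODEs. It contains the moves $x:=\otimes;\ y:=*$.
2. For every winning strategy there is a finite history after which its answer $y$, as a function of Demon's move $x$, is a choice function for $R$.

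The game is built from Moschovakis's normal form [14, Section 4B]. It provides rationals $\bar c$ and a formula $\theta\in\mathcal P_{\mathbb R}$ such that $R(x,y)$ iff $(x,y,\bar c)\in I$, where $I$ is the least set satisfying

$$
\bar z\in I\iff \mathsf Q_1w_1\cdots\mathsf Q_mw_m\,\forall\bar u\,\big(\theta(\bar z,\bar w,\bar u)\lor\bar u\in I\big). \tag{1}
$$

Let $\mathsf{block}$ assign $w_1,\dots,w_m,\bar u$ in order, using $*$ for existential and $\otimes$ for universal quantifiers. Then

$$
\alpha_R\ \equiv\ \Big(\big((x:=\otimes;\ y:=*;\ \bar z:=(x,y,\bar c))\ \cup\ \bar z:=\bar u\big);\ \mathsf{block}\Big)^*
\qquad\text{with goal }\theta .
$$

A single choice of $R$ obstructs several kinds of controller. Below, $L$ is Gödel's constructible universe.

**Theorem 6 (A hard constant envelope).** There is a fixed game $\alpha_0$ with one loop, no tests and no ODEs, and a constant map $S_0$, for which ZFC proves that $S_0$ is an envelope and that:

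1. No winning strategy is projective. In particular, none is Borel.
2. If some winning strategy is universally measurable, then $\omega_1$ is an inaccessible cardinal in $L$.
3. If the universe is obtained from $L$ by adding $\aleph_1$ Cohen reals, then no winning strategy is definable in set theory from reals and ordinals.

With nested loops, constant envelopes capture the entire extraction problem.

**Theorem 7 (Extraction is uniformization).** The following are equivalent.

1. Every envelope contains a definable controller.
2. Every constant envelope of an ODE-free game contains a definable controller.
3. Every total definable $R\subseteq\mathbb R^2$ has a definable choice function.

## 6 Controller Extraction

In an *integer game*, two players alternately choose natural numbers forever, and a payoff set in $\mathcal N$ decides the winner. Let **Det** state that one player has a winning strategy whenever the payoff set is definable with real parameters. Such sets belong to $L(\mathbb R)$. Hence Det holds if there are infinitely many Woodin cardinals with a measurable cardinal above them, by the theorem of Martin, Steel and Woodin [8, Chapter 33].

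**Theorem 8 (Selection of progress moves).** Let $\alpha$ have no Demon ODEs, and let $S$ be any semialgebraic map. Assume that Det holds or that $\alpha$ contains no $x:=\otimes$. Then a definable function selects a progress move at each of Angel's positions in $W$.

Under Det, Theorem 7 removes the restrictions on $\alpha$ and $S$.

**Theorem 9 (General extraction).** Under Det, every envelope contains a definable, universally measurable controller. Under $V=L$, every envelope contains a definable controller.

**Corollary 10 (Independence).** If ZFC is consistent, it neither proves nor refutes that $S_0$ contains a definable controller. The same holds for the statement that every envelope does.

The game $\alpha_0$ combines an Angel loop with real choices for both players. All three are necessary.

**Theorem 11 (Extraction in ZFC).** An envelope $S$ contains a definable controller in each of these cases.

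1. Angel has no real choices.
2. $S$ is semialgebraic and Demon has no real choices.
3. $S$ is semialgebraic and Angel has no loops. If the game is also ODE-free, the controller can be taken semialgebraic.

*Remark.* Cases 2 and 3 become unprovable without the restriction on $S$, if ZFC is consistent. For any total definable $R$, the game $y:=*$ has the envelope with subvalue $\top$ and goal $R(x,y)$, whose controllers give choice functions for $R$.

## 7 Related Work

- *Envelope synthesis* [9] proves that the optimal envelope is definable and that winning within an envelope always remains possible. Later work automates synthesis further [10]. This paper studies whether a single winning policy inside the envelope is definable.
- *Definable strategies* for parity games with boundedly many priorities are obtained by Canavoi, Grädel, Leßenich and Pakusa [3] through stage comparison. Their strategies may allow several moves, and Lemma 4 follows their idea. Theorems 6–11 address the passage to one move over the reals.
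- *Constructive dGL* [2] extracts effective strategies from constructive proofs. Envelopes are specified by classical validity, and Theorem 6 shows that this does not suffice.
- *Scales* yield choice functions under determinacy. Moschovakis constructs them for inductive and coinductive sets [15], Martin propagates them through real games [13], and Steel determines their extent in $L(\mathbb R)$ [19]. The proof of Theorem 8 adapts the construction for coinductive sets and the comparison games of the second periodicity theorem [16, Section 6C]. It handles arbitrarily nested loops while staying inside dGL. We have not found uniformization for full fixpoint logic stated in this literature, although it may also be derivable from Steel's analysis.
- *Undefinable strategies* have classical sources. Gitman and Hamkins [7] use the undefinability of truth, and Crone, Fishman and Jackson [4] derive choice functions from strategies in real games. The failure of definable choice in forcing extensions goes back to Lévy [12], and Platzer [17] expresses the game quantifier in dGL. The restart construction puts these obstacles inside an envelope whose subvalues are all $\top$.

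## 8 Conclusion and Future Work

An optimal control envelope can be trivial to write down even though ZFC cannot decide whether it contains a definable controller. For semialgebraic envelopes, this requires Angel loops and real choices for both players. Determinacy restores definable, measurable controllers for all of dGL. A synthesis tool that is to produce controllers for such games needs more than the subvalues, for example the progress argument used to validate each Angel loop. The exact strength of obtaining definable and universally measurable controllers in all envelopes remains open. Theorems 6 and 9 place it between an inaccessible cardinal and Det.

## A Proofs

### A.1 Proof of Lemma 4

From a pair in a progressive set, Angel can keep the play in that set, updating the tuple along $\lhd_p$. She is never stuck. If the least recurring priority $p$ were odd, the truncations $\xi|p$ would eventually never increase and would decrease infinitely often. This is impossible, so she wins. The same argument shows that selecting progress moves gives a controller.

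**A first measure.** Let $F_q(Z_0,\dots,Z_q)$ contain a position of priority $p$ if some move (for Angel's positions) or every move (for Demon's) leads into $Z_p$. Let $F_{i-1}(Z_0,\dots,Z_{i-1})$ be the greatest fixpoint of $F_i(Z_0,\dots,Z_{i-1},\cdot)$ for even $i$, and its least fixpoint for odd $i$. The fixpoint formula for parity games states that $W=F_{-1}$ [6, 20].

For $v\in W$, define $Z^v_0,\dots,Z^v_q$ in turn, maintaining $v\in T^v_i:=F_i(Z^v_0,\dots,Z^v_i)$, with $T^v_{-1}=W$.

- For even $i$, put $Z^v_i=T^v_{i-1}$. Then $T^v_i=T^v_{i-1}$.
- For odd $i$, the stages $X^\lambda=F_i(Z^v_0,\dots,Z^v_{i-1},\bigcup_{\mu<\lambda}X^\mu)$ exhaust $T^v_{i-1}$. Let $r_i(v)$ be the least $\lambda$ with $v\in X^\lambda$, and put $Z^v_i=\bigcup_{\mu<r_i(v)}X^\mu$. Then $T^v_i=X^{r_i(v)}$.

In both cases $Z^v_i\subseteq T^v_i\subseteq T^v_{i-1}$. If the tuples $r(w)$ and $r(v)$ agree below an odd index $i$, they use the same stages at level $i$, so

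$$
r_i(w)\le r_i(v)\iff w\in T^v_i,\qquad r_i(w)<r_i(v)\iff w\in Z^v_i. \tag{2}
$$

Hence $w\in Z^v_p$ implies $r(w)\lhd_p r(v)$. Since $v\in T^v_q$, the graph of $r$ is progressive.

The relations $w\in Z^v_i$ and $w\in T^v_i$ are definable in $(v,w)$, by induction on $i$. Indeed, $F_i$ is given by a fixpoint formula. For odd $i$, the set $Z^v_i$ is the limit of the inflationary iteration that adds $F_i(Z^v_0,\dots,Z^v_{i-1},X)$ to $X$ as long as that set omits $v$. By (2), the relations $r(w)\lhd_p r(v)$ are definable.

**Minimization.** Let $\Xi$ be the range of $r$, and let $P^*$ be the union of all progressive subsets of $\mathrm{Pos}\times\Xi$. It is progressive and its domain is $W$. Let $s(v)$ be the least $\xi$ with $(v,\xi)\in P^*$. This gives item 2. Item 1 follows because $\eta'\le\eta\lhd_p\xi$ implies $\eta'\lhd_p\xi$.

For item 3, represent the tuple $r(c)$ by the position $c\in W$. The set $\{(v,c):(v,r(c))\in P^*\}$ is the greatest fixpoint of the condition in Definition 3, which is now a definable positive condition. So the relation $s(v)=r(c)$ is definable, and with it the comparisons of $s$. ∎

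### A.2 Proof of Lemma 5

Angel wins $\alpha_R$ from every state. She takes the left branch and chooses $y$ with $R(x,y)$, so that $\bar z\in I$. By (1), she can play $\mathsf{block}$ so that either $\theta$ holds or $\bar u$ enters $I$ at an earlier stage than $\bar z$. In the first case she exits. In the second she takes the right branch and repeats. The stages decrease, so she eventually exits.

This is the loop condition of Definition 1 for the constant map, whose projection adds only tests $?\top$ and a final $?\theta$. The other conditions hold because the atomic subgames are assignments. Item 1 is clear.

For item 2, call a state *bad* if $\theta$ is false and $\bar u\notin I$. By (1), Demon can force a bad state in $\mathsf{block}$ whenever $\bar z\notin I$. Bad states exist since $R\ne\mathbb R^2$.

Suppose a strategy violates item 2, and start in a bad state. Angel cannot exit. If she takes the right branch, then $\bar z\notin I$. If she takes the left branch, Demon picks an $x$ for which her answer after the current history violates $R$, and again $\bar z\notin I$. Either way he restores a bad state. The loop runs forever, so the strategy does not win. ∎

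### A.3 Proof of Theorem 6

Let $\mathfrak R=(\mathbb R,0,1,+,\cdot,<,\mathbb Z)$. Its first-order definable sets, with parameters, are the projective sets. Fix a Borel coding, definable in $\mathfrak R$, of pairs of a formula and a real by reals. Let $\mathrm{Tr}$ consist of the codes of pairs whose formula holds of the real in $\mathfrak R$. Every projective set of reals is a Borel preimage of $\mathrm{Tr}$. As the projective hierarchy is strict, $\mathrm{Tr}$ is not projective. Define

$$
R_0(x,y)\iff\big(y>0\leftrightarrow x\in\mathrm{Tr}\big)\ \land\ \big(y\notin L[x]\ \lor\ \mathbb R\subseteq L[x]\big).
$$

The second conjunct always has a nonzero solution $y$ and is invariant under $y\mapsto -y$. So $R_0$ is total, and $R_0\neq\mathbb R^2$.

It is also inductive. The relation $y\in L[x]$ is $\Sigma^1_2$ [8, Chapter 25], so the second conjunct is first-order over $\mathfrak R$. Tarski's clauses define $\mathrm{Tr}$ and its complement by positive induction over $\mathfrak R$ [14, Section 5B]. Both $\mathbb Z$ and its complement are inductive over the field, being the closures of $\{0\}$ and $(0,1)$ under $x\mapsto x\pm1$. Finally, a positive induction that uses inductive relations positively defines an inductive relation [14, Section 1C]. None of these steps needs real parameters.

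Let $\alpha_0$ and $S_0$ come from Lemma 5 for this definition of $R_0$. Given a winning strategy, let $\chi$ be the choice function from that lemma. It is obtained by composing the strategy with continuous maps, which use only the finitely many reals of one history. Moreover, $\mathrm{Tr}=\{x:\chi(x)>0\}$.

1. A projective strategy would make $\mathrm{Tr}$ projective.

2. A universally measurable strategy makes $\mathrm{Tr}$ universally measurable, and hence all its Borel preimages. So all projective sets are Lebesgue measurable. By Shelah's theorem [18], measurability of all $\boldsymbol\Sigma^1_3$ sets implies that $\omega_1$ is inaccessible in $L$.

3. Let the universe be $L[G]$ for Cohen reals $G=(c_\gamma)_{\gamma<\omega_1}$. Suppose the strategy, and so $\chi$, is definable from ordinals and finitely many reals. By the countable chain condition, these reals lie in $L[G|\gamma]$ for some $\gamma<\omega_1$. Choose a real $x$ with $L[x]=L[G|\gamma]$. Then $L[G]$ extends $L[x]$ by a weakly homogeneous forcing. Every real definable in $L[G]$ from elements of $L[x]$ therefore belongs to $L[x]$. Thus $\chi(x)\in L[x]$, whereas $c_\gamma\notin L[x]$. This contradicts $R_0(x,\chi(x))$. ∎

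### A.4 Proof of Theorem 7

Item 1 trivially implies item 2. Item 3 implies item 1 by applying it to the definable relation "$v\to w$ is a progress move, or $v$ is not an Angel position in $W$", through a definable bijection between $\mathrm{Pos}$ and $\mathbb R$.

Assume item 2. Let $R(x,y)$ be total and defined by $\langle\beta\rangle\top$ with $\beta$ ODE-free. With a fresh variable $o$, obtain $\hat\beta$ from $\beta$ by the simultaneous replacements

$$
?Q\ \mapsto\ (!Q)\cap(!\neg Q;\ o:=0),\qquad\quad !Q\ \mapsto\ !(Q\lor o=0).
$$

Let $\mathsf{havoc}$ assign $\otimes$ to $x$, $y$, $o$ and all variables of $\beta$. Consider

$$
\big(\mathsf{havoc};\ y:=*;\ o:=1;\ \hat\beta\big)^*\qquad\text{with goal } o=1 .
$$

The constant map is an envelope. There are no Angel tests or ODEs, so the atomic conditions hold. Angel can leave her inner loops at once. She wins the outer loop in one iteration by choosing $y$ with $R(x,y)$ and following a winning strategy for $\beta$, which keeps $o=1$.

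Suppose instead that $\hat\beta$ starts with $R(x,y)$ false. Parity games are determined, so Demon has a winning strategy for $\beta$. He follows it, and at each replaced test he takes the branch whose test is true. If no original Angel test fails, the play stays in $\hat\beta$ forever and he wins. Otherwise $o$ becomes $0$. From then on he can pass all his tests, and he exits each of his loops whenever it is reached. Either the play stays in $\hat\beta$ and its outermost recurring loop is Angel's, or it returns to the outer loop with $o=0$.

Let $K$ be a definable controller. Suppose that at some position $(y:=*,\tau)$ it fails to give an answer $y$ with $R(\tau(x),y)$. Starting from $o=0$, Demon can produce $\tau$ in every iteration and win, a contradiction. So the answers of $K$ at the states whose variables other than $x$ are zero form a definable choice function. ∎

### A.5 Proof of Theorem 8

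**Step 1: Coding moves.** Regard $\mathrm{Pos}$ as a finite disjoint union of copies of $\mathbb R^\ell$. The set $E$ of Angel's moves is lightface $\Sigma^1_1$. Apart from ODEs, it is semialgebraic over $\mathbb Q$. An ODE move is witnessed by a duration and a continuous curve on $[0,1]$ that satisfies the rescaled integral equation and avoids $\neg Q$. The equation is a closed condition. Avoidance is $\Pi^0_2$, because $\neg Q$ is an effective countable union of compact semialgebraic sets.

Thus $E$ is the projection of an effectively closed subset of $\mathrm{Pos}^2\times\mathcal N$. Pull this set back along a computable surjection from $\mathcal N$. We obtain a definable closed set $D\subseteq\mathcal N$ and a definable continuous surjection $u\mapsto(v_u,w_u)$ from $D$ onto $E$.

Demon's moves from $v$ lead exactly to the positions $m(v,z)$, $z\in\mathcal N$, for a definable continuous function $m$. At $\cap$ and $^\times$, it chooses between the two successors according to whether $z(0)=0$. At $x:=\otimes$, it sets $x$ to

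$$
z(0)-z(1)+\sum_{i\ge2}(z(i)\bmod 2)\,2^{1-i}.
$$

**Step 2: Preferences.** Computably enumerate the finite sequences of natural numbers as $t_0,t_1,\dots$, without repetition. We define maps $\nu_k$ from $W$ into well-ordered sets by

$$
\nu_0(v)=(\mathrm{label}(v),s(v)),\qquad \nu_{k+1}(v)=(\nu_k(v),\psi_k(v)),
$$

with all tuples ordered lexicographically. Values of $\psi_k$ thus need to be compared only at positions with the same label. For $k\le j$,

$$
\nu_j(w)\le\nu_j(w')\quad\text{implies}\quad\nu_k(w)\le\nu_k(w'). \tag{3}
$$

For an Angel position $v\in W$, let $D_v$ be the nonempty set of codes $u\in D$ of progress moves from $v$. Put

$$
\rho_k(u)=\big(\nu_0(w_u),u(0),\dots,\nu_k(w_u),u(k)\big),\qquad \psi_k(v)=\min_{u\in D_v}\rho_k(u).
$$

For Demon positions $v,v'\in W$ with the same label, consider the integer game $G_k(v,v')$. Player I moves first and produces $z\in\mathcal N$, and player II produces $z'\in\mathcal N$. Player II wins if

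$$
\nu_k(m(v,t_kz))\le\nu_k(m(v',t_kz')),
$$

where $t_kz$ is concatenation. This makes sense because Demon's moves stay in $W$. Write $v\le_k v'$ if II has a winning strategy.

Inductively, the comparisons for $\nu_0,\dots,\nu_k$ are definable, so Det makes $G_k(v,v')$ determined. If $\alpha$ contains no $x:=\otimes$, the outcome depends only on $z(0)$ and $z'(0)$, so the game is determined in ZFC.

The relation $\le_k$ is reflexive by copying moves, and transitive by composing strategies. Moreover, no sequence satisfies $v_i\not\le_k v_{i+1}$ for all $i$. Otherwise I would have a winning strategy in every $G_k(v_i,v_{i+1})$. Play all these games at once, using I's moves $z_{i+1}$ in game $i+1$ as II's moves in game $i$. This is well defined, since $z_i(j)$ depends only on the first $j$ entries of $z_{i+1}$. The values $\nu_k(m(v_i,t_kz_i))$ would then decrease forever.

Applying this to $v,v',v,v',\dots$ shows that $\le_k$ is total. It is therefore a well-founded total preorder. Let $\psi_k(v)$ be the rank of $v$ in it.

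Strategies in integer games are coded by reals. So one first-order formula, with parameter $k$, defines the comparison for $\nu_{k+1}$ from the earlier comparisons and fixed definable relations. This continues the induction. It also shows that

$$
\{(k,v,v'):\nu_k(v)\le\nu_k(v')\} \tag{4}
$$

is definable, by the inflationary iteration that adds the triples for the least index $k$ not yet present.

**Step 3: Limits are progressive.** Call a sequence $(v_n)$ in $W$ *stable with limit* $(v,\xi)$ if $v_n\to v$, each $\nu_k(v_n)$ is eventually constant in $n$, and eventually $s(v_n)=\xi$. Let $P\subseteq\mathrm{Pos}\times\Xi$ be the set of all such limits. We show that $P$ is progressive.

Take a stable sequence with limit $(v,\xi)$, and let $p$ be the priority of $v$. After dropping finitely many terms, every $v_n$ has the label of $v$ and satisfies $s(v_n)=\xi$.

*Angel owns $v$.* Choose $u_n\in D_{v_n}$ minimizing $\rho_n$. For $k\le n$, the tuple $\rho_k$ is an initial segment of $\rho_n$, so $\rho_k(u_n)=\psi_k(v_n)$. This is eventually constant in $n$, and hence so are $u_n(k)$ and $\nu_k(w_{u_n})$. Since $D$ is closed, $u_n$ converges to some $u\in D$. By continuity, $v_u=v$, and $(w_{u_n})$ is stable with some limit $(w_u,\eta)$. Thus $v\to w_u$ is a move. Each $u_n$ codes a progress move, so $\eta\lhd_p\xi$.

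*Demon owns $v$.* Fix a move to $m(v,z)$. Let $k_j$ be the index for which $t_{k_j}$ consists of the first $j$ entries of $z$. Then $k_j\to\infty$. Choose $n_0<n_1<\cdots$ such that $\psi_{k_j}(v_n)$ is constant for $n\ge n_j$. Player II then has a winning strategy $\pi_j$ in $G_{k_j}(v_{n_{j+1}},v_{n_j})$. Define $z_j\in\mathcal N$ by

$$
z_j(i)=\begin{cases} z(i) & i<j,\\ \pi_j\big(z_{j+1}(j),\dots,z_{j+1}(i)\big) & i\ge j.\end{cases}
$$

This is a recursion on $i$ and, for fixed $i$, on $j=i,i-1,\dots,0$. Both $z_j$ and $z_{j+1}$ extend $t_{k_j}$, and their remainders form a play that follows $\pi_j$. So the positions $w_j=m(v_{n_j},z_j)$ satisfy

$$
\nu_{k_j}(w_{j+1})\le\nu_{k_j}(w_j).
$$

By (3), each $\nu_k(w_j)$ is eventually nonincreasing in $j$, and hence eventually constant. Also $z_j\to z$, so $w_j\to m(v,z)$. Thus $(w_j)$ is stable with some limit $(m(v,z),\eta)$. Demon's moves from $W$ are progress moves, so $\eta\lhd_p\xi$.

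**Step 4: Selection.** For an Angel position $v\in W$ of priority $p$, let $u(k)$ be the last entry of $\psi_k(v)$. Apply the Angel case of Step 3 to the constant sequence $v_n=v$. It shows that $u\in D$, that $v_u=v$, and that $(w_u,\eta)\in P$ for some $\eta\lhd_p s(v)$. By Lemma 4(2), $w_u\in W$ and $s(w_u)\le\eta$. Hence $K(v)=w_u$ selects a progress move.

The number $u(k)$ is the common $k$-th entry of all minimizers of $\rho_k$ on $D_v$. So $K$ is definable from (4). ∎

### A.6 Proofs of Theorem 9 and Corollary 10

Assume Det. Let $R(x,y)$ be total and defined by $\langle\beta\rangle\top$ with $\beta$ ODE-free. Apply Theorem 8 to the game $y:=*;\ \beta$, mapping every subgame and $\mathsf{end}$ to $\top$. A position $(\beta,\tau)$ lies in $W$ iff $R(\tau(x),\tau(y))$, so every position at the initial assignment lies in $W$. The selected moves, at states whose variables other than $x$ are zero, define a choice function for $R$. Theorem 7 now gives a definable controller in every envelope.

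For measurability, we use the Mycielski–Świerczkowski theorem in its local form [16, Section 6A]. Suppose a class of sets contains the Borel sets, is closed under Boolean operations and Borel preimages, and has only determined integer games. Then its members are universally measurable. Under Det this applies to the sets definable with real parameters. These include the domain of a definable controller and its preimages of open sets.

Under $V=L$, the reals have a $\Sigma^1_2$ well-order [8, Chapter 25]. It is definable, so least witnesses give definable choice functions, and Theorem 7 applies again. This proves Theorem 9.

For Corollary 10, both statements hold in $L$. By Theorem 6(3), both fail after adding $\aleph_1$ Cohen reals to $L$. ∎

### A.7 Proof of Theorem 11

1. Angel has at most two moves at each position, and their targets have different labels. Select the progress move with the least target label.

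2. This is the case of Theorem 8 that does not use Det.

3. Call $(b,\sigma)$ *covered* if $b=\mathsf{won}$ or $\sigma\models S(b)$. By Definition 1, every move from a covered position leads to a covered position, and Angel has a move at each covered position she owns. All priorities are even, so any selection of her moves is a controller.

   The coding of Angel's moves in Step 1 of Appendix A.5 does not depend on Demon's constructs. Whenever Angel has a move at $v$, the closed set $\{u\in D:v_u=v\}$ is nonempty and so has a lexicographically least element $u$. Selecting $w_u$ is definable. Without ODEs, her move relation is semialgebraic and has a semialgebraic selection by definable choice for real closed fields [5, Chapter 6]. ∎
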